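# A short privacy proof for influence-calibrated learners of heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects learned from patient records must be published without exposing the patients. The DP-CATE mechanism of Schröder, Melnychuk and Feuerriegel releases $d$ conditional average treatment effects with Gaussian noise proportional to the sample gross-error sensitivity. Their main theorem states that this release is differentially private. Its proof relies on smooth sensitivity and on Avella-Medina's comparison of smooth and gross-error sensitivity. We give a direct proof, for the same mechanism and noise constant, that uses neither. It consists of a lower bound on the noise scale, one contraction, and one Gaussian integral. Like the original argument, it needs regularity and a minimum sample size. We make both explicit and show that the statement is false without such conditions. Our sample size grows like $\sqrt d$, which is the optimal order.

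## 1 Introduction

The conditional average treatment effect (CATE) describes how the benefit of a treatment varies between patients. It is estimated from individual records, so publishing it calls for a guarantee such as differential privacy (DP).

**Motivating example:** *A hospital reports the effect of a drug for $d$ patient profiles. It computes how strongly one record could influence the fitted model and adds noise of that size. The size of the noise now depends on the records too, and a reader can estimate it from the $d$ published numbers.*

Schröder et al. (2025a, Theorem 1) state that this procedure is private. Their proof invokes the smooth-sensitivity mechanism of Nissim et al. (2007), and then a bound of Avella-Medina (2021) on the smooth sensitivity. Most of the work lies in that bound, since smooth sensitivity is a supremum over datasets at every distance from the observed one.

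In this paper, we only ever compare two neighboring datasets. Their releases are two Gaussians, and we show that the means and the scales are close.

*Why is this not immediate?* Routine perturbation estimates give *absolute* errors, while privacy needs errors that are small *relative* to the noise scale. The form of the CATE loss supplies the missing lower bound on that scale. The influence of a record is affine in its outcome, so two records that sit at a query point and have different outcomes cannot both have small influence.

**Our contributions:** (1) We give a short, self-contained proof of the privacy theorem. Its core is the three lemmas of Supplement A. (2) We cover both second-stage models of the source, smooth parametric regression and kernel ridge regression, with explicit sample sizes. (3) We show that the theorem fails if it is read without side conditions, and we identify two conditions that the source leaves unstated and that cannot be dropped.

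## 2 Related work

We draw on three lines of work: (i) private treatment effect estimation, (ii) robust statistics in privacy, and (iii) Gaussian noise with a data-dependent scale.

**Private treatment effect estimation:** Niu et al. (2022) assemble CATE learners from private base learners. Schröder et al. (2025a) perturb the output of the weighted orthogonal learners of Morzywolek et al. (2023). Schröder et al. (2025b) apply the same calibration to average effects, again through smooth sensitivity.

**Robust statistics and privacy:** The connection goes back to Dwork & Lei (2009) and Chaudhuri & Hsu (2012). The calibration studied here is due to Avella-Medina (2021), who releases the parameter of an M-estimator. His analysis rests on a series of comparisons between gross-error sensitivities at different distributions and contamination levels.

Approximating a refit by a Newton step is classical; see Giordano et al. (2019) and, in privacy, Wang (2019). The closest work in method is Asi et al. (2025). They use this expansion and the stability of influence-type sensitivities for a different mechanism, which first certifies Hessian eigenvalues privately. The stability of kernel ridge regression is also well known (Bousquet & Elisseeff, 2002).

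**Data-dependent Gaussian noise:** Nissim et al. (2007) observed that any slowly varying upper bound on the local sensitivity can calibrate noise, and we follow that principle. Moment calculations for Gaussians of unequal variance appear in Bun et al. (2018) and, in $d$ dimensions, in Hendrikx et al. (2024), who also point out the cost of the dimension. Our Lemma 3 is a version of their calculation, followed by the usual conversion to DP (Mironov, 2017). We claim no novelty for it.

**Research gap:** We know of no proof of the DP-CATE theorem that avoids bounding the smooth sensitivity.

## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for Hilbert norms and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Gradients and Hessians are taken in the model parameter.

**Setting:** A record $z=(a,x,y)$ lies in $\mathcal Z=\{0,1\}\times\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is bounded and has at least two points. The data consist of two disjoint parts, $\tilde D$ and $D=(Z_1,\dots,Z_n)$.

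**Estimand:** The target is $\mathbb E[Y(1)-Y(0)\mid X=x]$ at fixed queries $\mathbf x=(x_1,\dots,x_d)\in\mathcal X^d$.

### 3.1 Two-stage orthogonal learners

The first stage uses $\tilde D$ to estimate an outcome function $\hat\mu$ and a propensity score $\hat\pi$ with values in $(0,1)$. Given a weight function $\lambda>0$, and writing $\hat\pi=\hat\pi(x)$, set $\rho(z)=(a-\hat\pi)\lambda'(\hat\pi)+\lambda(\hat\pi)$ and
$$
\phi(z)=\frac{\lambda(\hat\pi)}{\rho(z)}\,\frac{a-\hat\pi}{\hat\pi(1-\hat\pi)}\,\big(y-\hat\mu(x,a)\big)+\hat\mu(x,1)-\hat\mu(x,0). \tag{1}
$$
The R-learner has $\lambda(\pi)=\pi(1-\pi)$, and the DR-learner has $\lambda=1$.

The second stage fits a model $g(x;\theta)$, where $\theta$ ranges over a subset $\Theta$ of a real Hilbert space. The fit $\theta_D$ minimizes
$$
R_D(\theta)=\frac1n\sum_{i=1}^n\ell_{Z_i}(\theta)+\Lambda(\theta),\qquad \ell_z(\theta)=\rho(z)\big(\phi(z)-g(x;\theta)\big)^2,
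$$
where $\Lambda$ is a regularizer. Let $T_D=g(\mathbf x;\theta_D)\in\mathbb R^d$. Let $J_D$ be the Jacobian of $g(\mathbf x;\cdot)$ at $\theta_D$, and let $H_D=\nabla^2R_D(\theta_D)$. Define
$$
h_D(x)=2J_DH_D^{-1}\nabla g(x;\theta_D),\qquad \psi_D(z)=\rho(z)\big(\phi(z)-g(x;\theta_D)\big).
$$
The influence of a record and the sample gross-error sensitivity are
$$
I_D(z)=-J_DH_D^{-1}\nabla\ell_z(\theta_D)=h_D(x)\,\psi_D(z),\qquad \gamma_D=\sup_{z\in\mathcal Z}\|I_D(z)\|. \tag{2}
$$
This is the quantity $\gamma(T,D)$ in Theorem 1 and Corollaries 1 and 2 of Schröder et al. (2025a).

### 3.2 Differential privacy

We write $D\sim D'$ if the datasets differ in one record. A release $O_D$ is $(\varepsilon,\delta)$-DP if
$$
P(O_{D'}\in S)\le e^\varepsilon P(O_D\in S)+\delta
$$
for all $D\sim D'$ and all measurable $S$. We use two textbook facts (Dwork & Roth, 2014). Two $(\varepsilon/2,\delta/2)$-DP releases are jointly $(\varepsilon,\delta)$-DP, and randomized post-processing preserves DP.

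Throughout, $\varepsilon>0$, $\delta\in(0,1)$, and
$$
L=\ln(2/\delta),\qquad b=2L+\varepsilon .
$$

### 3.3 Problem statement

We want to prove that the DP-CATE release
$$
\hat g_{\mathrm{DP}}(\mathbf x)=T_D+c\,\gamma_D\,\mathbf U,\qquad c=\frac{5\sqrt{2\ln(n)\ln(2/\delta)}}{\varepsilon n}, \tag{3}
$$
is $(\varepsilon,\delta)$-DP, where $\mathbf U$ is an independent standard Gaussian vector in $\mathbb R^d$.

The source prints its theorem without side conditions, and in that form it is false (Section 5). Its proof assumes regularity and a sufficiently large $n$; see its Lemma 5 and Remark 1, which defer to Avella-Medina (2021). To make these conditions explicit, put
$$
\omega=\frac{\operatorname{diam}\mathcal Y}{2}\,\inf_{x}\frac{\lambda(\hat\pi(x))}{\min\{\hat\pi(x),1-\hat\pi(x)\}} .
$$
For any nuisance estimates, $\omega\ge\operatorname{diam}(\mathcal Y)/4$ for the R- and DR-learners. For other weights, $\omega>0$ whenever $\hat\pi$ satisfies overlap.

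**Assumption 1.** *There is $M\ge1$ such that, for every possible first-stage output and every $D\in\mathcal Z^n$:*

- **(A1) Smoothness.** *The closed ball $B_D$ of radius $1/M$ around $\theta_D$ lies in $\Theta$. On $B_D$, the norms of $\ell_z$, $\nabla\ell_z$, $\nabla^2\ell_z$, $\nabla g(x;\cdot)$ and $\nabla^2g(x;\cdot)$ are at most $M$ for all $z$ and $x$, and $\nabla^2R_D$ is $M$-Lipschitz.*
- **(A2) Positive Hessian.** *The spectrum of $H_D$ lies in $[1/M,M]$.*
- **(A3) Identified fit.** *No stationary point of $R_D$ other than $\theta_D$ has risk at most $R_D(\theta_D)+1/M$.*
- **(A4) Non-degeneracy.** *$\omega\ge1/M$ and $\|J_D\|^2\ge d/M$.*

Conditions (A1) and (A2) correspond to the smoothness and boundedness assumed in the source and to Conditions 1–3 of Avella-Medina. Conditions (A3) and (A4) are not written in the source. Avella-Medina defines his estimator by its estimating equation, and (A3) holds whenever that equation has a unique root. He also releases the parameter itself, so no Jacobian can degenerate. For the release (3), neither condition can be dropped (Section 5).

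We do not assume convexity. In (A3), we may also ignore copies of $\theta_D$ under linear isometries that preserve $g$ and $\Lambda$, such as permutations of hidden units. These copies have the same $T_D$, $\gamma_D$ and Hessian spectrum.

## 4 Our proof of privacy for DP-CATE

**Overview:** We show that, for a constant $k$ and all $D\sim D'$,
$$
\|T_{D'}-T_D\|\le\frac{3\gamma_D}{n},\qquad |\gamma_{D'}-\gamma_D|\le\frac{k\gamma_D}{n}. \tag{4}
$$
The argument has three steps.

1. **The scale is not small (Lemma 1).** Varying the outcome of a record placed at a query point gives $\gamma_D\gtrsim\sqrt d$.
2. **Neighboring fits are close (Lemma 2).** One contraction gives both inequalities in (4), with errors proportional to $\sqrt d$ that Step 1 absorbs.
3. **Close Gaussians are indistinguishable (Lemma 3).** One integral turns (4) into DP.

### 4.1 Privacy for a fixed number of queries

**Theorem 1 (DP-CATE for finite queries).** *Let $\hat\mu$ and $\hat\pi$ each be $(\varepsilon/2,\delta/2)$-DP in $\tilde D$. Suppose Assumption 1 holds, and put $k=7M^{10}$. If*
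$$
n\ge\frac{5k\,(b+\sqrt{db})}{\varepsilon}\qquad\text{and}\qquad \ln n\ge\frac{b}{2L}, \tag{5}
$$
*then the release (3) is $(\varepsilon,\delta)$-DP in the whole dataset $(\tilde D,D)$.*

*Proof.* See Supplement B.1. We condition on the first stage and apply the three lemmas of Supplement A. ∎

**A note on the sample size:** The second inequality in (5) follows from the first when $\varepsilon\le5L$, and so whenever $\varepsilon\le3$. For $\varepsilon\le1$ and fixed regularity constants, (5) asks for
$$
n\gtrsim (L+\sqrt{dL})/\varepsilon .
$$
Theorem 1 of Avella-Medina (2021), in dimension $d$, asks for $n\gtrsim\max\{L,\,(d+L)^2/(\varepsilon^2L)\}$. The geometric mean of these two terms is $(d+L)/\varepsilon$. Hence our requirement is no stronger in $d$, $\varepsilon$ and $\delta$, and it replaces $d^2$ by $\sqrt d$.

### 4.2 Second-stage models

**Corollary 1 (Parametric regression).** *Let $\Theta\subseteq\mathbb R^p$. Assume (A1)–(A3) and $\omega\ge1/M$. Suppose that the model has an intercept, or that $\|\nabla g(x;\theta_D)\|^2\ge p/M$ for all $x$ and $D$. Then Theorem 1 applies to every $\mathbf x\in\mathcal X^d$.*

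*Proof.* See Supplement B.1. ∎

For kernel ridge regression, exact identities replace the contraction, and no condition on the queries is needed.

**Corollary 2 (Kernel ridge regression).** *Let the model be the reproducing kernel Hilbert space of a bounded kernel $K$, with $\Lambda(g)=\alpha\|g\|^2$ and $\alpha>0$. Suppose that $0\le\rho\le1$, $\rho\phi^2\le F^2$ and $\omega\ge\omega_0>0$ for every first-stage output. Put $\kappa=\sup_xK(x,x)/\alpha$. Then, without Assumption 1, the conclusion of Theorem 1 holds for every $\mathbf x\in\mathcal X^d$, with*
$$
k=4\kappa(1+\sqrt\kappa)F/\omega_0 \quad\text{in (5)}.
$$

*Proof.* See Supplement B.2. ∎

The R- and DR-learners satisfy $0\le\rho\le1$. Any other bounded nonnegative weight does so after rescaling $R_D$, which changes neither $T_D$ nor $\gamma_D$.

## 5 Counterexamples

**Setup:** Let $n\ge2$ and $\Theta=\mathbb R$. Take the DR-learner with $\mathcal Y=[-\frac12,\frac12]$ and the constant, hence private, estimates $\hat\pi=\frac12$ and $\hat\mu=0$. Then $\rho=\omega=1$, and $\phi$ ranges over $[-1,1]$. Write $\bar\phi$ for its sample mean. Let $D_s$ have all covariates equal to $0$, with $\phi=s$ in the first record and $\phi=0$ in the others. Below, each condition that holds does so with an absolute constant $M$.

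**Small samples:** Let $g(x;\theta)=\theta$ and $\Lambda=0$. Assumption 1 holds, $\theta_D=\bar\phi$, and $\gamma_D=\sqrt d\,(1+|\bar\phi|)$.

For $d\ge2$, let $V$ be the sample variance of the released coordinates, divided by $dc^2$. Under $D_0$ it has law $\chi^2_{d-1}/(d-1)$, and under $D_1$ this law is scaled by $(1+1/n)^2$. Put $\eta=2(n+1)^2/(d-1)$. By Chebyshev's inequality, the event $V\le1+1/n$ has probability at least $1-\eta$ under $D_0$ and at most $\eta$ under $D_1$. So DP forces
$$
(n+1)^2\ge\frac{(1-\delta)(d-1)}{2(1+e^\varepsilon)} .
$$
Thus the order $\sqrt d$ in (5) is optimal.

For $d=1$, the release exceeds $1/n$ with probability $\frac12$ under $D_1$, and with probability at most $\exp(-\varepsilon^2/(100L\ln n))$ under $D_0$. Hence DP fails if $\delta\le\frac14$ and $\varepsilon\ge200L\ln n$. The second inequality in (5) is therefore needed up to a constant. This is the known failure of the classical Gaussian calibration at large $\varepsilon$ (Balle & Wang, 2018).

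**Without (A3):** Let $d=1$, $g(x;\theta)=\theta$ and $\Lambda(\theta)=(\theta^2-\frac32)^2$. Up to a constant, $R_D(\theta)=(\theta^2-1)^2-2\bar\phi\theta$. Every minimizer has $1\le|\theta_D|\le2$, so $8\le H_D\le44$ and $\gamma_D\le1$. Conditions (A1), (A2) and (A4) hold. However, $T_{D_1}>1$ and $T_{D_{-1}}<-1$, while $c\to0$. For any fixed $(\varepsilon,\delta)$, privacy fails for all large $n$.

**Without (A4):** Let $\mathcal X=\{0,1\}$, $g(0;\theta)=\theta$, $g(1;\theta)=\theta^2$ and $\Lambda(\theta)=3\theta^2$, and query the point $1$. Then $R_D''\ge2$ and $|\theta_D|\le1$, so (A1)–(A3) hold. Since $\theta_{D_s}=s/(4n)$ and $J_D=2\theta_D$, we have $\gamma_{D_0}=0<\gamma_{D_1}$. The release equals $0$ with probability one under $D_0$ and with probability zero under $D_1$. Privacy fails for every $n$.

This obstruction is general. If $J_D=0$ for some $D$, the release at $D$ is a point mass. DP then forces the same point mass at every neighbor, and hence at every dataset. So $J_D\ne0$ for all $D$ is necessary unless the release is constant.

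**Takeaway:** *Smoothness and a positive Hessian alone do not make (3) private. One also needs enough data, an identified fit, and a noise scale that cannot vanish.*

## 6 Discussion

**Applicability:** The proof uses $c$ only through $c\ge5\sqrt b/(\varepsilon n)$. With this value of $c$, one can drop both the factor $\sqrt{\ln n}$ and the second inequality in (5). We have not optimized the power $M^{10}$ and claim no improvement in the dependence on regularity constants. The source's separate results on oracle efficiency and functional queries are outside our scope.

**Extension to the centered influence function:** Eq. (2) is the formula displayed in the source's theorem. Differentiating the regularized fit under contamination, as in its Definition 3, gives instead $-J_DH_D^{-1}\nabla(\ell_z+\Lambda)(\theta_D)$. The two agree when $\Lambda=0$. Our proof covers both readings (Supplement B.3).

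**Conclusion:** Once the noise scale is bounded below, the privacy of DP-CATE follows from a comparison of two neighboring fits.

## Supplement A: Supporting lemmas

The first-stage output is fixed throughout this supplement.

**Lemma 1 (Lower bound on the scale).** *For all $x$, we have $\omega\|h_D(x)\|\le\gamma_D$. Under (A2) and (A4), it follows that $\sqrt d\le M^3\gamma_D/2$.*

*Proof.* By (1), $\psi_D(a,x,y)$ is affine in $y$, with slope $\lambda(\hat\pi)/\hat\pi$ for $a=1$ and slope $-\lambda(\hat\pi)/(1-\hat\pi)$ for $a=0$. Therefore
$$
2\omega\|h_D(x)\|\le\sup_{a,y,y'}\|I_D(a,x,y)-I_D(a,x,y')\|\le2\gamma_D .
$$
The columns of the $d\times d$ matrix $G=2J_DH_D^{-1}J_D^\top$ are $h_D(x_1),\dots,h_D(x_d)$. By (A2), $G\succeq(2/M)J_DJ_D^\top$. With (A4), this gives
$$
2d/M^2\le\|G\|\le\|G\|_F\le\sqrt d\,M\gamma_D . \qquad\blacksquare
$$

**Lemma 2 (Neighboring fits).** *Under Assumption 1, if $n\ge16M^{10}$, then (4) holds with $k=7M^{10}$.*

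*Proof.* Let $D'$ replace the record $z$ of $D$ by $z'$, so that $R_{D'}=R_D+(\ell_{z'}-\ell_z)/n$. Put $r=4M^2/n\le1/M$. For $\|u\|\le r$, (A1) gives
$$
\|\nabla^2R_{D'}(\theta_D+u)-H_D\|\le 2M/n+Mr\le6M^3/n. \tag{6}
$$

*The parameter.* By (6), the map $N(u)=u-H_D^{-1}\nabla R_{D'}(\theta_D+u)$ has Lipschitz constant at most $6M^4/n\le\frac12$ on the ball $\|u\|\le r$. Since $\nabla R_D(\theta_D)=0$,
$$
N(0)=\tfrac1nH_D^{-1}(\nabla\ell_z-\nabla\ell_{z'})(\theta_D),\qquad \|N(0)\|\le r/2 .
$$
So $N$ maps this ball into itself and has a fixed point $u$, with $\|u-N(0)\|\le24M^6/n^2$.

The point $\theta_D+u$ is stationary for $R_{D'}$. It is also nearly optimal. Indeed, Taylor's theorem and the minimality of $\theta_D$ give $R_D(\theta_D+u)\le R_D(\theta_{D'})+Mr^2$, and $|R_D-R_{D'}|\le2M/n$ on $B_D\cup B_{D'}$. Hence
$$
R_{D'}(\theta_D+u)-R_{D'}(\theta_{D'})\le Mr^2+4M/n\le1/M .
$$
By (A3), $\theta_{D'}=\theta_D+u$.

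*The mean.* We have $J_DN(0)=(I_D(z')-I_D(z))/n$ and $\|J_D\|\le M\sqrt d$. Taylor's theorem in each coordinate gives
$$
\|T_{D'}-T_D\|\le\frac{2\gamma_D}{n}+M\sqrt d\,\Big(\|u-N(0)\|+\frac{r^2}{2}\Big)\le\frac{2\gamma_D}{n}+\frac{32M^7\sqrt d}{n^2}.
$$
By Lemma 1, the last term is at most $16M^{10}\gamma_D/n^2\le\gamma_D/n$.

*The scale.* Fix any record $w$. At both datasets, the three factors of $J_DH_D^{-1}\nabla\ell_w(\theta_D)$ have norms at most $M\sqrt d$, $M$ and $M$. From $D$ to $D'$ they change by at most $M\sqrt d\,r$, $6M^5/n$ and $Mr$. The middle bound follows from (6) and $H_{D'}^{-1}-H_D^{-1}=H_D^{-1}(H_D-H_{D'})H_{D'}^{-1}$. Changing one factor at a time and applying Lemma 1,
$$
|\gamma_{D'}-\gamma_D|\le\sup_w\|I_{D'}(w)-I_D(w)\|\le\frac{14M^7\sqrt d}{n}\le\frac{7M^{10}\gamma_D}{n}. \qquad\blacksquare
$$

**Lemma 3 (Two Gaussians).** *If (4) and (5) hold for some $k\ge0$, then $O_D=T_D+c\gamma_D\mathbf U$ is $(\varepsilon,\delta)$-DP in $D$.*

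*Proof.* Fix $D\sim D'$. If $\gamma_D=0$, the two releases coincide by (4). Otherwise put
$$
s=\frac{\gamma_{D'}}{\gamma_D},\qquad \beta=s^2-1,\qquad v=\frac{T_{D'}-T_D}{c\gamma_D},\qquad t=\frac{2L}{\varepsilon},
$$
so that $t+1=b/\varepsilon$. By (4) and (5), $|s-1|\le k/n\le\frac15$ and $c\ge5\sqrt b/(\varepsilon n)$. Hence
$$
|\beta|\le\frac{11k}{5n}\le\frac{\varepsilon}{2(b+\sqrt{db})},\qquad \|v\|^2\le\frac{9\varepsilon^2}{25b}.
$$
In particular, $(t+1)|\beta|\le\frac12$ and $d\beta^2\le\varepsilon^2/(4b)$.

The log-ratio of the density of $O_{D'}$ to that of $O_D$, evaluated at $O_{D'}$, is
$$
W=-d\ln s+\tfrac12\|s\mathbf U+v\|^2-\tfrac12\|\mathbf U\|^2 .
$$
Complete the square, and use $-\ln(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le\frac12$:
$$
\begin{aligned}
\ln\mathbb E e^{tW}&=-\frac d2\big[t\ln(1+\beta)+\ln(1-t\beta)\big]+\frac{t(t+1)\|v\|^2}{2(1-t\beta)}\\
&\le t(t+1)\Big(\frac{d\beta^2}{2}+\|v\|^2\Big)\le t\varepsilon\Big(\frac18+\frac9{25}\Big)\le L .
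\end{aligned}
$$
By Markov's inequality, $P(W>\varepsilon)\le e^{L-t\varepsilon}=e^{-L}\le\delta$. Outside this event the density ratio is at most $e^\varepsilon$. So $P(O_{D'}\in S)\le e^\varepsilon P(O_D\in S)+\delta$ for every measurable $S$. ∎

## Supplement B: Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Suppose the changed record lies in $\tilde D$. The pair $(\hat\mu,\hat\pi)$ is $(\varepsilon,\delta)$-DP by composition, and for fixed $D$ the release is a post-processing of it.

Suppose the changed record lies in $D$. Condition on $(\hat\mu,\hat\pi)$, whose law is unchanged. By (5), $n\ge35M^{10}$, so Lemma 2 gives (4), and Lemma 3 gives the DP inequality. Averaging over $(\hat\mu,\hat\pi)$ completes the proof. ∎

*Proof of Corollary 1.* Only the bound on $\|J_D\|$ needs checking. With an intercept, $J_D$ has a column of ones, so $\|J_D\|^2\ge d$. In the other case, $\|J_D\|^2\ge\|J_D\|_F^2/p\ge d/M$. ∎

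### B.2 Proof of Corollary 2

By Lemma 3 and the argument of B.1, it suffices to prove (4). Write $K_x=K(\cdot,x)$, let $X_i$ be the covariate of $Z_i$, and put
$$
C_D=\tfrac12H_D=\alpha\,\mathrm{Id}+\frac1n\sum_i\rho(Z_i)\,K_{X_i}\otimes K_{X_i}.
$$
The fit solves $C_D\theta_D=\frac1n\sum_i\rho(Z_i)\phi(Z_i)K_{X_i}$. The Jacobian $J$ is evaluation at $\mathbf x$, and $h_D(x)=JC_D^{-1}K_x$.

Let $\Psi=F(1+\sqrt\kappa)$. For every dataset, every record and all $x,\xi\in\mathcal X$,
$$
|\langle K_x,C_D^{-1}K_\xi\rangle|\le\kappa,\qquad |\psi_D|\le\Psi,\qquad \|h_D(x)\|\le\gamma_D/\omega_0 .
$$
These follow, in order, from $C_D\succeq\alpha\,\mathrm{Id}$, from $\alpha\|\theta_D\|^2\le R_D(0)\le F^2$, and from the first part of Lemma 1.

Let $D'$ replace $z=(a,x,y)$ by $z'=(a',x',y')$. Subtracting the normal equations gives
$$
\theta_{D'}-\theta_D=\tfrac1nC_D^{-1}\big[\psi_{D'}(z')K_{x'}-\psi_{D'}(z)K_x\big]. \tag{7}
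$$
The identity $C_{D'}^{-1}-C_D^{-1}=C_D^{-1}(C_D-C_{D'})C_{D'}^{-1}$ gives
$$
h_{D'}(\xi)-h_D(\xi)=\tfrac1n\big[\rho(z)\langle K_x,C_{D'}^{-1}K_\xi\rangle h_D(x)-\rho(z')\langle K_{x'},C_{D'}^{-1}K_\xi\rangle h_D(x')\big].
$$
Hence $|\psi_{D'}-\psi_D|\le2\kappa\Psi/n$ and $\|h_{D'}-h_D\|\le2\kappa\gamma_D/(\omega_0n)$ everywhere. Since $k=4\kappa\Psi/\omega_0$, at every record
$$
\|I_{D'}-I_D\|=\|(h_{D'}-h_D)\psi_{D'}+h_D(\psi_{D'}-\psi_D)\|\le k\gamma_D/n .
$$
This proves the second inequality in (4).

Applying $J$ to (7) shows that $T_{D'}-T_D$ differs from $(I_D(z')-I_D(z))/n$ by at most $k\gamma_D/n^2$. As $n\ge k$, the first inequality in (4) follows. ∎

### B.3 The centered influence function

Let $\tilde I_D(z)=-J_DH_D^{-1}\nabla(\ell_z+\Lambda)(\theta_D)$, and calibrate (3) with $\tilde\gamma_D=\sup_z\|\tilde I_D(z)\|$. By stationarity,
$$
\tilde I_D=I_D-\frac1n\sum_iI_D(Z_i).
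$$
Differences between records are therefore unchanged, so $\|I_D(z)-I_D(z')\|\le2\tilde\gamma_D$ and Lemma 1 holds for $\tilde\gamma_D$.

For Theorem 1, read $\ell_z+\Lambda$ in place of $\ell_z$ in (A1) and in Lemma 2. The proof is then the same.

For Corollary 2, the estimates of B.2 hold with $\tilde\gamma_D$ on their right-hand sides. The centering term changes by at most $(k+2)\tilde\gamma_D/n$ from $D$ to $D'$. Thus (4), and with it the corollary, holds with $2k+2$ in place of $k$. ∎
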